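\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\begin{document}
\title{Associative Unification in Matching Logic,\\
With and Without the Occurs Check}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Associative Unification in Matching Logic}
\institute{}
\maketitle

\begin{abstract}
In Matching Logic, two term patterns are semantically unifiable if their
conjunction is matched in some model of the specification. We study finite
systems of such equations for lists, that is, for an associative concatenation
with unit and free constructors. Under the no-confusion axioms alone, semantic
unifiability is \NP-complete. When the occurs check is added as an axiom, it
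becomes undecidable. Hence no terminating algorithm is sound and complete for
that specification, and proofs of non-unifiability have no computable size
bound. We also prove an analogue of Makanin's theorem for a model of the occurs
check that is not well-founded: lists indexed by real time, over a finite
alphabet with at least two letters. The existential theory of concatenation of
this model is in \PSPACE. Solutions may need irrational durations, but they can
always be assembled from finite words and self-similar tilings.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Matching Logic~\cite{rosu} (ML) describes program configurations by
\emph{patterns}, each of which denotes the set of elements that match it.
Applying a rule to a symbolic configuration produces a conjunction
$t_1\land t_2$ of term patterns. A prover has to simplify this conjunction, and
it may discard the case only if the axioms imply that nothing matches.

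Arusoaie and Lucanu~\cite{al} proved that syntactic unification performs the
simplification soundly. They also observed that it is incomplete: the algorithm
rejects $x\land f(x)$, although the constructor axioms have a model in which
this pattern is matched. They outlined two responses. One can accept the cyclic
models and change the algorithm, or one can exclude them by turning the occurs
check into axioms. They left both completeness and unification modulo axioms
for further study.

We examine both responses for associativity, the axiom behind lists, stacks and
sequences of statements. Consider the following patterns, where $a$ and $b$ are
distinct constants:
\[
x\land(a\cdot x),\qquad (a\cdot x)\land(x\cdot b),\qquad
(x\cdot a\cdot y)\land(y\cdot b\cdot x).
\]
No finite list matches any of them, as one sees by counting the letter $a$.
The occurs check refutes only the first. The other two are matched in models
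that satisfy it. Thus Makanin's algorithm~\cite{makanin} for finite words does
not tell us which conjunctions are contradictory in ML.

\paragraph{Contributions.}
Let $F_0$ consist of the monoid laws and the no-confusion axioms for lists, and
let $F_1$ be $F_0$ with the occurs check (Section~\ref{sec:axioms}).

We give a sound and complete decision procedure for the semantic unifiability
of systems of equations under $F_0$. The problem is \NP-complete. Under $F_1$
the same problem is undecidable. So modulo associativity the first response can
be carried out, whereas the second cannot be matched by any terminating
algorithm.

One can also keep the occurs check and fix the model. The algorithms for finite
words rely on the existence of a shortest solution. We show that decidability
survives in \emph{real time}, where a list has a real duration, its events may
be dense, and shortest solutions need not exist. The proof extracts a
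self-similar solution from an arbitrary one. It then describes the
self-similarity by ordinary word equations.

The table shows the resulting hierarchy when the constructors are at least two
constants. Each equation is solvable in its own row, but not in the row above.

\begin{center}
\small
\begin{tabular}{|l|c|l|l|}
\hline
Lists range over & Equation & Unifiability & Reference\\
\hline
finite words & & in \PSPACE & \cite{plandowski}\\
real-time traces & $xay=ybx$ & in \PSPACE, also with negation &
Theorem~\ref{th:real}\\
all models of $F_1$ & $ax=xb$ & undecidable & Theorem~\ref{th:undec}\\
all models of $F_0$ & $x=ax$ & \NP-complete & Theorem~\ref{th:np}\\
\hline
\end{tabular}
\end{center}

\subsubsection{Paper organisation.}
Section~\ref{sec:prelim} collects the background. Section~\ref{sec:lists}
specifies lists in ML and treats $F_0$. Section~\ref{sec:oc} treats the occurs
check, and Section~\ref{sec:real} treats real time. Earlier work is discussed
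in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Word Unification}

A \emph{word equation} is an equation between two products of letters and
variables. Its \emph{finite solutions} assign finite words to the variables.
The empty word is $\eps$. Pairwise commuting finite words are powers of a
common word. We use two algorithmic results.

\begin{proposition}[\cite{plandowski,dgh}]
\label{prop:pspace}
Satisfiability in finite words of a Boolean combination of word equations and
regular membership constraints is in \PSPACE.
\end{proposition}

\begin{proposition}[\cite{pr}]
\label{prop:pr}
Given a word equation and a length in binary for each variable, one can decide
in polynomial time whether there is a solution with these lengths.
\end{proposition}

\noindent
Proposition~\ref{prop:pr} extends to systems: check that the two sides of each
equation have equal length, and concatenate the equations.

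A \emph{countable word} is an isomorphism class of countable linear orders
labelled by letters. Concatenation is the ordered sum. The \emph{shuffle} $S$
of nonempty words $B_1,\dots,B_k$ is a $\QQ$-indexed sum of these words in
which each $B_i$ occupies a dense set of indices. A back-and-forth argument
gives
\begin{equation}
\label{eq:shuffle}
S\,B_i\,S=S.
\end{equation}

\subsection{Matching Logic}

We use ML without fixpoints, as in~\cite{rosu}. Every specification implicitly
contains the definedness axioms and the axioms saying that all other symbols
are functional. Its models are then ordinary algebras. A term pattern is
matched only by its value, equality has its usual meaning, and
$t_1\land t_2$ is equivalent to $t_1\land(t_1=t_2)$. Free variables of axioms
are read universally.

A \emph{unification problem} $P$ is a finite set of equations between terms,
and $\phi^P$ is their conjunction.

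\begin{definition}[Semantic unifiability]
A problem $P$ is \emph{$F$-unifiable} if it has a solution in some model of
$F$, that is, if $F\not\models\lnot\phi^P$.
\end{definition}

\noindent
For $P=\{t_1=t_2\}$ this says that $t_1\land t_2$ is not contradictory. If
there is an injective binary symbol, every problem can be written as one
equation. The ML proof system is sound and complete~\cite{rosu}, so $P$ fails
to be $F$-unifiable exactly when $F\vdash\lnot\phi^P$.

\section{From Word Unification to Matching Logic}
\label{sec:lists}

\subsection{Encoding lists in ML}
\label{sec:axioms}

The signature has one sort, the symbols $\eps$ and $\cdot$, and a finite set of
\emph{constructors} that includes a constant $a$. We usually omit the dot.
Constructors may take lists as arguments. Their values are the \emph{letters}
of a model. The specification $F_0$ has four groups of axioms.
\begin{description}
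\item[Monoid:] $(xy)z=x(yz)$ and $x\eps=x=\eps x$.
\item[Constructors:] $f(\bar x)=f(\bar y)\rightarrow\bar x=\bar y$, and
$f(\bar x)\neq f'(\bar y)$ for distinct $f,f'$.
\item[Atoms:] $f(\bar x)\neq\eps$, \
$f(\bar x)=yz\rightarrow(y=\eps\lor z=\eps)$, \ and \
$yz=\eps\rightarrow y=\eps$.
\item[Splitting:]
$xy=x'y'\rightarrow\exists w.\,(x'=xw\land y=wy')\lor(x=x'w\land y'=wy)$.
\end{description}
Concatenation is not injective, and \textbf{Splitting} takes the place of
injectivity. It is known as Levi's lemma, or as Tarski's editor axiom in the
theory of concatenation~\cite{grz}. The specification $F_1$ adds the following.
\begin{description}
\item[Occurs check:] $x=yxz\rightarrow(y=\eps\land z=\eps)$, and $x\neq t$ for
every term $t$ in which $x$ occurs below a constructor.
\end{description}
We also consider an optional axiom, which belongs to neither specification.
\begin{description}
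\item[No junk:] every element other than $\eps$ begins with a letter and ends
with a letter.
\end{description}

\begin{example}
\label{ex:zz}
Let the constructors be the constants $a,b$. Order $\ZZ^2$ lexicographically,
and write $1$ for its least positive element $(0,1)$. The maps from intervals
$[1,n]$, $n\geq0$, to $\{a,b\}$ can be concatenated by translation, and they
form a model of $F_1$. Let $x$ have length $(1,0)$, with $a$ at the positions
$(0,i)$ and $b$ at the positions $(1,j)$. Then $ax=xb$.
\end{example}

\subsection{Completeness without the occurs check}

By naming subterms, we may assume that all equations of $P$ have one of the
forms $x=yz$, $x=\eps$ and $x=f(\bar y)$. An equation $x=y$ is written $x=yo$
with $o=\eps$. We add an equation $x=a$ with a fresh $x$. A \emph{reduct} of
$P$ is a system $\Delta$ of word equations obtained by the following choices.
\begin{enumerate}
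\item Partition the constructor equations into classes, each with a single head
symbol. Within each class, equate the corresponding arguments. Introduce a
letter $c$ for each class, and replace its equations $x=f(\bar y)$ by $x=c$.
Call the result $P'$, and let $n$ be its number of variables.
\item Declare each variable \emph{short} or \emph{long}. In $x=\eps$ and $x=c$,
the variable must be short. In $x=yz$, the variable $x$ must be long exactly
when $y$ or $z$ is long.
\item The \emph{left graph} has the long variables as vertices. Each equation
$x=yz$ with $x$ long gives an edge $e=(x,u,x')$, where $(u,x')=(\eps,y)$ if $y$
is long, and $(u,x')=(y,z)$ otherwise. Take new variables $p_x$ and $q_e$. For
each edge, put one of
\[
p_x\,q_e=u\,p_{x'},\qquad p_x=u\,p_{x'}\,q_e
\]
into $\Delta$. Add $q_eq_f=q_fq_e$ for all edges $e,f$ of the same connected
component, ignoring directions.
\item Do the mirror image of step 3, with new variables. Finally, add the
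equations of $P'$ that contain only short variables.
\end{enumerate}
Every reduct has polynomial size. It describes how the long variables begin and
end. The first lemma shows that their middle parts can always be filled in.

\begin{lemma}
\label{lem:sound}
If a reduct of $P$ has a finite solution, then $P$ has a solution in a model of
$F_0$ and \textup{\textbf{No junk}} whose elements are countable words.
\end{lemma}

\begin{proof}
We may assume that the solution uses only the letters of $P'$. In a component
of the left graph, the words $q_e$ are powers of one nonempty word $q$. Put
$\pi(x)=p_xq^\omega$ for the vertices of that component. Then
$\pi(x)=u\,\pi(x')$ for every edge $(x,u,x')$. The mirror construction gives
left-infinite words $\sigma(x)$.

Let $S$ be the shuffle of the words $\sigma(y)\pi(z)$, for all long $y$ and
$z$. Keep the values of the short variables, and give a long variable $x$ the
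value $\pi(x)\,S\,\sigma(x)$. An equation $x=yz$ with exactly one long factor
holds by the edge equations. With two long factors it holds by the edge
equations and~\eqref{eq:shuffle}. So we have solved $P'$.

Each letter has a head symbol and a tuple of argument values. While two
distinct letters agree in both, replace one by the other in all values. This
preserves all equations, and it terminates. At the end, the map from pairs
(head, argument values) to letters is well defined and injective.

Let $M(\Omega)$ consist of $\eps$ and those countable words over $\Omega$ that
have two endpoints and are discrete: each position except the last has a
successor, and each position except the first has a predecessor. The endpoints
may coincide. Our values are of this kind. The set $M(\Omega)$ is closed under
concatenation. It satisfies \textbf{Splitting}, because the factor between the
cuts of two factorisations is again in $M(\Omega)$.

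If all constructors are constants, let $\Omega$ have one letter for each.
Otherwise let $\Omega$ have the cardinality of the continuum, which is then
also the cardinality of $M(\Omega)$. In both cases our finite injective map
extends to a bijection from
$\coprod_fM(\Omega)^{\mathrm{arity}(f)}$ onto $\Omega$. It interprets the
constructors so that the remaining axioms hold and $P$ is solved.\qed
\end{proof}

\begin{lemma}
\label{lem:complete}
If $P$ is $F_0$-unifiable, then some reduct of $P$ has a finite solution in
which all words have length at most $(3n+2)^{n+1}$.
\end{lemma}

\begin{proof}
Fix a solution in a model of $F_0$, and identify variables with their values.
For a letter $c$, \textbf{Splitting} and \textbf{Atoms} give
\begin{equation}
\label{eq:peel}
cx=yz\ \rightarrow\ y=\eps\ \lor\ \exists w.\,(y=cw\land x=wz).
\end{equation}
In particular, $cx=c'x'$ implies $c=c'$ and $x=x'$ for letters $c,c'$. Hence
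the letters generate a free submonoid, whose elements we call \emph{finite}.
By~\eqref{eq:peel} and induction, factors of finite elements are finite. The
other elements have length $\infty$.

For finite $x$, let $\pi_0(x)=x$. For any other $x$, remove letters from the
left as long as possible, and let $\pi_0(x)$ be the sequence of removed
letters, followed by $a^\omega$ if the process stops. By~\eqref{eq:peel},
$\pi_0(yz)$ equals $y\,\pi_0(z)$ if $y$ is finite, and $\pi_0(y)$ otherwise.

In step 1, group the constructor equations by their values. Then $P'$ holds by
\textbf{Constructors}. Let $K=3n+2$. One of the $n+1$ intervals
$(K^i,K^{i+1}]$, $0\leq i\leq n$, contains the length of no variable. Put
$m=K^i$, and call a variable short if its length is at most $m$. A product of
two short values has length at most $2m\leq Km$, so this choice is allowed in
step 2.

For each edge $(x,u,x')$ of the left graph, one of the words $\pi_0(x)$ and
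$u\,\pi_0(x')$ is a prefix of the other. Fix a component and a spanning tree of
it. Choose integers $d(x)\in[0,nm]$ such that $d(x)=|u|+d(x')$ on the tree
edges. Since $\pi_0(x)$ is longer than $Km$, it has a prefix $p_xT_x$ with
\[
|p_x|=d(x),\qquad |T_x|=2(n+1)m.
\]
Along the tree edges $T_x=T_{x'}$, so all $T_x$ equal one word $T$.

Now let $e=(x,u,x')$ be any edge of the component. One of $p_xT$ and
$up_{x'}T$ is a prefix of the other. So one of the two equations of step 3
holds for a word $q_e$ such that $|q_e|\leq(n+1)m$ and $T$ is a prefix of
$q_eT$. For two edges $e,f$, the word $T$ is then a prefix of both $q_eq_fT$
and $q_fq_eT$. As $|q_eq_f|\leq|T|$, we get $q_eq_f=q_fq_e$. The mirror
argument handles step 4. All words have length at most $(n+1)m\leq K^{n+1}$.\qed
\end{proof}

\begin{theorem}[Completeness]
\label{th:np}
A unification problem is $F_0$-unifiable if and only if one of its reducts has
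a finite solution. Deciding $F_0$-unifiability is \NP-complete. The same
problems are unifiable when \textup{\textbf{No junk}} is added.
\end{theorem}

\begin{proof}
The first and last statements follow from Lemmas~\ref{lem:sound}
and~\ref{lem:complete}. For membership in \NP, guess a reduct and the lengths
of its variables in binary, and apply Proposition~\ref{prop:pr}. For hardness,
note that $xyz=a$ holds in a model of $F_0$ exactly when one variable is $a$
and the other two are $\eps$. This encodes positive one-in-three
satisfiability, which is \NP-complete~\cite{schaefer}.\qed
\end{proof}

\section{Adding the occurs check}
\label{sec:oc}

The occurs check forbids the absorption~\eqref{eq:shuffle}. However, it holds
in the positive cone of every totally ordered group, and so does
\textbf{Splitting}. We exploit this through the following result.

\begin{proposition}[Bludov and Glass~\cite{bg}]
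There is a finitely presented group $G$ with undecidable word problem that has
a total order invariant under multiplication on both sides.
\end{proposition}

Order $H=\ZZ\times G\times\ZZ$ lexicographically, and let $H^+$ be the monoid
of the elements that are at least the identity. Its least nontrivial element is
$a=(0,1_G,1)$, which is central. Define $M_G$ and $\Omega$ by simultaneous
induction:
\begin{itemize}
\item $M_G$ consists of the sequences $h_0c_1h_1\cdots c_kh_k$ with $k\geq0$,
$h_i\in H^+$ and $c_i\in\Omega$;
\item $\Omega$ consists of the formal expressions $f(\bar x)$, where $f\neq a$
is a constructor and $\bar x$ is a tuple from $M_G$.
\end{itemize}
Two sequences are concatenated by multiplying the adjacent elements of $H^+$.

\begin{lemma}
\label{lem:mg}
$M_G$ is a cancellative model of $F_1$ and \textup{\textbf{No junk}}.
\end{lemma}

\begin{proof}
\textbf{Monoid}, \textbf{Constructors} and cancellation are immediate.
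\textbf{Atoms} and \textbf{No junk} hold because $a$ is the least nontrivial
element of $H^+$. A factorisation of a sequence cuts one of its entries $h_i$.
If two factorisations cut different entries, the part between the cuts
witnesses \textbf{Splitting}. If they cut the same entry, as $st=s't'$, then
whichever of $s^{-1}s'$ and $s'^{-1}s$ lies in $H^+$ is a witness.

Let $\|\cdot\|:M_G\to H^+$ be the monoid homomorphism that is the identity on
$H^+$ and satisfies $\|f(x_1,\dots,x_k)\|=a\,\|x_1\|\cdots\|x_k\|$. It maps
only $\eps$ to the identity. The order is invariant on both sides, so
$\|yxz\|>\|x\|$ unless $y=z=\eps$. Likewise $\|t\|>\|x\|$ if $x$ occurs below a
constructor in $t$. This proves \textbf{Occurs check}.\qed
\end{proof}

\begin{theorem}[Undecidability]
\label{th:undec}
Let $F$ be a specification that holds in $M_G$ and entails
\textup{\textbf{Monoid}} and $x\neq xay$. Then $F$-unifiability is undecidable,
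even for problems whose only constructor is $a$. This applies to $F_1$, and to
$F_0$ with the cancellation laws, each with or without
\textup{\textbf{No junk}}.
\end{theorem}

\begin{proof}
Present $G$ as a monoid by finitely many generators $g$ and relations $r=1$,
with $r$ nonempty. Take variables $x_g$, $y$ and $z$. For a word $w$ over the
generators, let $w(\bar x)$ be the corresponding product of the $x_g$. The
problem $P_w$ consists of
\[
zx_g=x_gz\ \text{ for all }g,\qquad
r(\bar x)=z^{|r|}\ \text{ for all }r,\qquad
w(\bar x)=z^{|w|}\,a\,y.
\]

Suppose that $w=1$ in $G$. Then $w$ can be turned into the empty word by
inserting and deleting relators. Let $N$ bound the lengths of the words $v$ in
this derivation. In any solution of $P_w$, the element $z^{N-|v|}v(\bar x)$ is
the same for all these $v$. Therefore
$z^N=z^{N-|w|}w(\bar x)=z^Nay$, which $F$ excludes. So $P_w$ is not
$F$-unifiable.

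Suppose that $w>1$ in $G$. Then $z=(1,1_G,0)$, $x_g=(1,g,0)$ and $y=(0,w,-1)$
belong to $H^+$ and solve $P_w$ in $M_G$.

Consequently $w\neq1$ in $G$ if and only if $P_w$ or $P_{w^{-1}}$ is
$F$-unifiable. The listed specifications hold in $M_G$ by Lemma~\ref{lem:mg}.
In each of them, $x=xay$ implies $ay=\eps$, which contradicts
\textbf{Atoms}.\qed
\end{proof}

\begin{corollary}
No computable function of $P$ bounds the size of a shortest proof of
$F_1\vdash\lnot\phi^P$, over the problems $P$ for which such a proof exists.
\end{corollary}

\begin{proof}
Searching the proofs up to that size would decide $F_1$-unifiability.\qed
\end{proof}

\begin{remark}
Theorem~\ref{th:np} does not extend to disequations. In the definition of
$M_G$, replace $H^+$ by $G$ with a new identity $\eps$ adjoined, and put $a$
into $\Omega$. The result is a model of $F_0$. Hence, for nonempty $w$, the
equations $zz=z$, $zx_g=x_g=x_gz$ and $r(\bar x)=z$ entail $w(\bar x)=z$ under
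$F_0$ exactly when $w=1$ in $G$.
\end{remark}

\section{Lists in real time}
\label{sec:real}

In this section the constructors form a finite alphabet $A$ of constants, with
distinct letters $a,b\in A$.

\begin{definition}[Traces]
A \emph{trace} of \emph{duration} $\ell\geq0$ is an arbitrary function
$U:[0,\ell]\to A^*$ on a real interval. The product $UV$ places $V$ after $U$
and gives their common instant the label $U(\ell)V(0)$. The monoid of traces is
denoted by $\Tr(A)$.
\end{definition}

The traces of duration $0$ are the finite words. A cut of a trace is an instant
together with a cut of its label. Cuts are linearly ordered, which gives
\textbf{Splitting}. If $x=yxz$, then $y$ and $z$ have duration $0$, and the
labels at the ends show that both are empty. Thus $\Tr(A)$ is a model of $F_1$.
The equation $ax=xb$ has no solution in it: compare the labels at $0$.

\begin{example}
\label{ex:rotation}
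Let $\alpha\in(0,1)$ be irrational. Let $U$ have duration $1$, with label $a$
at the instants $k\alpha\bmod1$ and label $b$ at the instants
$-k\alpha\bmod1$, for $k\geq1$. All other labels are empty. Rotation by
$\alpha$ preserves the labels, except at $0$ and $1-\alpha$. So cutting $U$ at
$\alpha$ and at $1-\alpha$ gives $U=xay=ybx$.

This equation has no solution with rational durations. Otherwise we could keep
only the labels at the multiples of $1/N$, for a common denominator $N$, and
obtain a finite solution.
\end{example}

We first study systems that behave like this example. Then we reduce the
general case to them.

\subsection{Band systems and their certificates}

\begin{definition}[Band systems]
A \emph{band system} is a finite nonempty set of equations
$e:g=g'\,c_e\,g''$. The unknowns $g,g',g''$ are called \emph{pieces}, and the
symbols $c_e$ are called \emph{colours}. A \emph{length assignment} gives each
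piece a real length $\ell(g)>0$ such that $\ell(g)=\ell(g')+\ell(g'')$ for
every equation.
\end{definition}

Given a length assignment, let $D$ be the disjoint union of the open intervals
$(0,\ell(g))$. The equation $e$ translates the intervals of $g'$ and $g''$ onto
the two sides of the point $\ell(g')$ in the interval of $g$. That point is the
\emph{junction} of $e$. The \emph{orbits} are the classes of the equivalence
relation on $D$ generated by these translations.

A \emph{realisation} is a length assignment together with a partial colouring
of $D$ that is preserved by the translations and gives the junction of each $e$
the colour $c_e$. A band system is \emph{minimal} if it has a length assignment
for which every orbit is dense in $D$, and for which two junctions lie in the
same orbit exactly when their equations have the same colour.

\begin{definition}[Certificates]
\label{def:cert}
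A \emph{finite certificate} of a band system gives each piece a finite word
$\bar g$ over the colours, such that $\bar g=\bar g'c_e\bar g''$ for every
equation.

A \emph{self-similar certificate} gives each equation a word
$m_e=m_e^-t_em_e^+$ of length at most $5$, with a distinguished letter $t_e$.
Let $\Theta$ be the set of letters of these words. The certificate also
provides an endomorphism $h$ of $\Theta^*$ and words
$\bar g,u_g,v_g,p_e,q_e\in\Theta^*$. For all equations $e:g=g'c_eg''$ and $f$,
we require:
\begin{enumerate}
\item[(C1)] $\bar g=\bar g'\,m_e\,\bar g''$, \ $u_g=u_{g'}$, \ and
$v_g=v_{g''}$;
\item[(C2)] $h(t_e)=p_e\,m_e\,q_e$, \ $v_{g'}=h(m_e^-)\,p_e$, \ and
$u_{g''}=q_e\,h(m_e^+)$;
\item[(C3)] if $c_e\neq c_f$ and $t_e=t_f$, then $p_em_e^-\neq p_fm_f^-$;
\item[(C4)] each of the words $h(t),u_g,v_g,p_e,q_e$, for all letters $t$ and
pieces $g$, contains every letter of $\Theta$.
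\end{enumerate}
\end{definition}

Once the words $m_e$ and their distinguished letters are guessed, these
conditions are word equations and disequations of polynomial size, with the
words $h(t)$ among the unknowns. So the existence of a certificate is decidable
in \PSPACE\ by Proposition~\ref{prop:pspace}.

\begin{lemma}
\label{lem:realise}
A band system with a certificate has a realisation whose lengths are algebraic
numbers.
\end{lemma}

\begin{proof}
For a finite certificate, let $\ell(g)=|\bar g|+1$, and give the point $i$ the
$i$-th letter of $\bar g$ as its colour.

Consider a self-similar certificate. By (C4), the incidence matrix of $h$ is
positive, and by (C2) and (C4) each $h(t)$ has at least two letters. The
Perron--Frobenius theorem gives algebraic numbers $\lambda>1$ and $r(t)>0$ such
that the sum of $r$ over the letters of $h(t)$ is $\lambda r(t)$.

A \emph{tile} of level $k$ and type $t$ is an interval of length
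$\lambda^{-k}r(t)$. It is subdivided into tiles of level $k+1$ according to
$h(t)$, and so on recursively. In a tile of type $t_e$, the \emph{$e$-child} is
the subtile that follows the prefix $p_em_e^-$. It again has type $t_e$. Give a
point the colour $c_e$ if, at every sufficiently large level, it lies in a tile
of type $t_e$ and in the interior of its $e$-child. By (C3), no point gets two
colours. Endpoints of tiles get none.

Write $[w]_k$ for the row of level-$k$ tiles spelled by $w$. As coloured
intervals, $[w]_k=[h(w)]_{k+1}$. We realise the piece $g$ by
\[
\cdots[u_g]_2\,[u_g]_1\,[\bar g]_0\,[v_g]_1\,[v_g]_2\cdots,
\]
an open interval of finite, positive, algebraic length. By (C2),
$h(m_e)=v_{g'}m_eu_{g''}$. Iterating this identity gives
\[
[m_e]_0=[v_{g'}]_1\cdots[v_{g'}]_k\;[m_e]_k\;[u_{g''}]_k\cdots[u_{g''}]_1 .
\]
The nested rows $[m_e]_k$ shrink to one point. Since $p_e$ and $q_e$ are
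nonempty, each row lies in the interior of the distinguished tile of the
previous row. Its own distinguished tile is the $e$-child of that tile. So the
limit point has colour $c_e$. Together with (C1), this says that the interval
of $g$ consists of the interval of $g'$, a point of colour $c_e$, and the
interval of $g''$.\qed
\end{proof}

\begin{lemma}
\label{lem:minimal}
Every minimal band system has a certificate.
\end{lemma}

\begin{proof}
Fix a length assignment that witnesses minimality, and label each point of $D$
by its orbit. Every label is dense. The generating translations have open
domains, so we have:
\begin{quote}
$(*)$ If two points have the same label, then the translation from one to the
other preserves labels on a neighbourhood.
\end{quote}
A \emph{period} of an open interval $W\subseteq D$ is a number $p\in(0,|W|)$
such that points of $W$ at distance $p$ have the same label. There are two
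cases.

\medskip\noindent
\emph{Case 1: some $W$ has arbitrarily small periods.}
Use a period below $|W|/3$ to extend the labelling of $W$ to a periodic
function $L$ on $\RR$. Every period of $W$ below $|W|/3$ is a period of $L$.
Hence the group $\Lambda$ of periods of $L$ is dense. If $L(s)=L(s')$, then
$L(s+d)=L(s'+d)$ for all small $d$ by $(*)$, and for all $d$ by density of
$\Lambda$. So $s-s'\in\Lambda$.

Every label occurs in $W$. Thus the labels correspond bijectively to the
elements of $\RR/\Lambda$, which we call \emph{phases}. By $(*)$, the phase of
$s$ minus $s$ is locally constant, and hence constant, on each interval
$(0,\ell(g))$. Call this constant $\alpha_g$, and let
$\beta_g=\alpha_g+\ell(g)$. For $e:g=g'c_eg''$ we have $\alpha_g=\alpha_{g'}$
and $\beta_g=\beta_{g''}$, and $\beta_{g'}=\alpha_{g''}$ is the phase of $c_e$.

Choose one real representative for each of these finitely many phases, keeping
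the notation. Put $\gamma_g=\ell(g)+\alpha_g-\beta_g$. Then
\[
\gamma_g=\gamma_{g'}+\gamma_{g''},\qquad \alpha_g<\beta_g+\gamma_g .
\]
Replace the $\gamma_g$ by nearby rationals that satisfy the same conditions,
with common denominator $N$. Next move the representatives slightly, so that
the inequalities persist and distinct phases have representatives incongruent
modulo $\frac1N\ZZ$. Place each colour $c$ at all points of $\RR$ that are
congruent to the representative of its phase. Let $\bar g$ be the finite word
read in $(\alpha_g,\beta_g+\gamma_g)$.

The point $\beta_{g'}+\gamma_{g'}$ of this interval carries $c_e$. To its left
we read $\bar g'$. To its right we read $\bar g''$, translated by
$\gamma_{g'}$. This is a finite certificate.

\medskip\noindent
\emph{Case 2: no interval has arbitrarily small periods.}
We claim that every open interval $W_0$ around a point $x$ contains an open
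interval $W\ni x$ with no period $\leq|W|/4$. Suppose that $W_0$ itself does
not qualify. Choose a period $p\leq|W_0|/4$ of $W_0$ that is less than twice
the infimum of its periods, and let $W$ have length $2p$. A period $q\leq p/2$
of $W$ would be a period of $W_0$, because $|W|>p+q$ and $W_0$ has period $p$.
This contradicts the choice of $p$, and proves the claim.

Orbits are countable, so we can pick $x$ outside the orbits of the junctions.
Choose intervals $W_1\supseteq W_2\supseteq\cdots$ around $x$ as in the claim,
with lengths tending to $0$. An \emph{occurrence} of $W_k$ is a
label-preserving translation of $W_k$ into one of the intervals of $D$. The
image of $x$ under an occurrence is a \emph{$k$-mark}. Marks have the following
properties.
\begin{itemize}
\item Two $k$-marks in the same interval are more than $|W_k|/4$ apart. Hence
each point lies in at most four occurrences of $W_k$.
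\item Every $k$-mark is a $(k+1)$-mark, and no junction is a mark.
\item By $(*)$, the union of all marks is the orbit of $x$, which is dense.
\end{itemize}
A \emph{$k$-tile} is an interval between consecutive $k$-marks. Its \emph{type}
is its labelling up to translation.

\smallskip\noindent
\emph{One level.}
Let $k$ be so large that every piece contains a $k$-mark. Let $\bar g$ list the
types of the $k$-tiles of $g$. For $e:g=g'c_eg''$, the occurrences of $W_k$ in
$g$ are, from left to right, those within $g'$, at most four that contain the
junction, and those within $g''$. Therefore
\[
\bar g=\bar g'\,m_e^{(k)}\,\bar g'',\qquad 1\leq|m_e^{(k)}|\leq5 .
\]
In $m_e^{(k)}$, distinguish the tile that contains the junction. Let $\Theta_k$
be the set of types in the words $m_e^{(k)}$. Up to a bijective renaming of
$\Theta_k$, there are finitely many possible families of such words with
distinguished positions. So one family occurs at infinitely many levels. Fix
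one such level $k$, and let $k'$ be a much larger one.

\smallskip\noindent
\emph{Two levels.}
For $t\in\Theta_k$, let $h(t)$ list the $k'$-tiles inside a $k$-tile of type
$t$. This depends only on $t$. Indeed, since $W_{k'}\subseteq W_k$, an
occurrence of $W_{k'}$ with its mark in the tile lies within the union of the
tile and the occurrences of $W_k$ at its two ends.

Let $u_g$ list the $k'$-tiles of $g$ before its first $k$-mark, and $v_g$ those
after its last $k$-mark. The first occurrence of $W_k$ in $g$ lies within $g'$,
and so do the occurrences of $W_{k'}$ with earlier marks. Hence $u_g=u_{g'}$,
and symmetrically $v_g=v_{g''}$. This is (C1).

Reading the $k'$-tiles between the last $k$-mark of $g'$ and the first $k$-mark
of $g''$ gives
\[
h(m_e^{(k)})=v_{g'}\,m_e^{(k')}\,u_{g''}.
\]
As $k'$ grows, the row $m_e^{(k')}$ shrinks to the junction, which is interior
to the distinguished $k$-tile. So the row eventually lies inside that tile. Let
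$p_e$ and $q_e$ list the $k'$-tiles of that tile to its left and to its right.
This gives (C2).

Suppose that $c_e\neq c_f$ and that the distinguished $k$-tiles have the same
type. The two junctions have different labels, so they lie at different offsets
in this type. For large $k'$, these offsets lie in different $k'$-tiles. This
gives (C3).

For large $k'$, each word in (C4) covers an open interval $J$ that does not
depend on $k'$. By density and $(*)$, the interval $J$ contains a copy of a
fixed neighbourhood of each junction $f$. For large $k'$, that neighbourhood
contains the row $m_f^{(k')}$ with a margin of $|W_{k'}|$ on both sides. So all
types in $\Theta_{k'}$ occur in $J$, which gives (C4).

Finally, erase the types outside $\Theta_k$ from the words $\bar g$, and the
types outside $\Theta_{k'}$ from the words $h(t),u_g,v_g,p_e,q_e$. Identify
$\Theta_{k'}$ with $\Theta_k$ by the renaming, so that $m_e^{(k')}=m_e^{(k)}$.
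Conditions (C1), (C2) and (C4) survive the erasure. So does (C3): the longer of
its two prefixes contains the shorter one followed by a distinguished
$k'$-tile, and that tile is not erased. We have obtained a self-similar
certificate.\qed
\end{proof}

\subsection{Deciding the existential theory}

To split a solution into minimal band systems, we use Imanishi's decomposition
theorem in the following form.

\begin{proposition}[Theorem 3.1 in~\cite{glp}]
\label{prop:imanishi}
Let $D$ be a finite disjoint union of bounded open intervals. Consider the
orbits generated by finitely many translations between open subintervals of
$D$. Let $E$ be the union of the finite orbits that contain an endpoint of a
domain or a range. Then $D\setminus E$ is a finite disjoint union of invariant
open sets. In each of them, either all orbits are finite or all orbits are
dense.
\end{proposition}

\begin{theorem}[Real time]
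\label{th:real}
Let $A$ be a finite alphabet with at least two letters. Satisfiability in
$\Tr(A)$ of a Boolean combination of word equations is decidable in \PSPACE.
Every satisfiable formula has a solution whose durations are algebraic numbers.
\end{theorem}

\begin{proof}
After guessing truth values and naming subterms, we have a conjunction of
conditions $x=yz$, $x=\eps$, $x=c$ with $c\in A$, and $x\neq y$.

\medskip\noindent
\emph{Removing disequations.}
Add two fresh letters for each disequation. Replace $x\neq y$ by one of
\[
x=y\,c\,x_2,\qquad y=x\,c\,y_2,\qquad
x=p\,c\,x_2\ \land\ y=p\,d\,y_2,
\]
with new variables and guessed letters $c\neq d$. Each alternative implies
$x\neq y$.

We can eliminate the fresh letters from a solution of the new system. Each
disequation is witnessed by different durations, or by different finite words
at one instant. Replace a fresh letter in all labels by $ab^Na$, where $N$
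exceeds the lengths of these finitely many words. This preserves the equations
and keeps those words distinct. Repeat for each fresh letter.

Conversely, take a solution of the original system. For each $x\neq y$, write
$x=px_1$ and $y=py_1$, where $p$ is the longest common prefix. It exists: take
the largest $s$ in both domains such that $x$ and $y$ agree on $[0,s)$, and
then the longest common prefix of their labels at $s$.

The \emph{germ} of a trace $U$ at an instant $s$, other than its last, is the
germ of $\delta\mapsto U(s+\delta)$ for small $\delta>0$. Assign distinct fresh
letters to the distinct germs at $0$ of the traces $x_1,y_1$ of positive
duration. In every trace, append such a letter to the label at each instant
where its germ occurs. This map is a monoid homomorphism that fixes $A$, so it
preserves the equations. The traces $x_1,y_1$ are not both $\eps$, and they
have no common prefix except $\eps$. Hence their images either begin with
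different letters, or one is $\eps$ and the other begins with a letter. So one
of the three alternatives holds.

From now on $A$ includes the fresh letters, and there are only equations.

\medskip\noindent
\emph{The procedure.}
Guess some of the equations $x=yz$ and call them \emph{inner}. For each inner
equation, guess a band equation $g=g'c\,g''$. Pieces and colours may be shared
between equations. Regard the pieces as new letters, and replace the inner
equation by
\begin{equation}
\label{eq:inner}
y=y_1\,g'\,w',\quad z=w''\,g''\,z_1,\quad x=y_1\,g\,z_1,\quad
w'w''=w_c,\quad w_c\in A^* .
\end{equation}
Here $y_1,z_1,w',w''$ are new variables for this equation, and $w_c$ is a new
variable for the colour $c$. Guess a partition of the band equations into band
systems with disjoint sets of pieces. Accept if each of these systems has a
certificate and the modified equations have a finite solution.

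All guesses have polynomial size. By Proposition~\ref{prop:pspace}, the
procedure runs in polynomial space.

\medskip\noindent
\emph{Soundness.}
Realise the band systems by Lemma~\ref{lem:realise}. Map each piece $g$ to the
trace of duration $\ell(g)$ that has label $w_c$ at the points of colour $c$,
and empty labels elsewhere. Then $g=g'w_c\,g''$ holds in $\Tr(A)$. Substitute
these traces into the finite solution. By~\eqref{eq:inner}, the inner equations
hold, and the other equations are preserved. All durations are algebraic.

\medskip\noindent
\emph{Completeness.}
Take a solution in $\Tr(A)$. Let $D$ be the disjoint union of the interiors of
the domains of the variables. An equation $x=yz$ translates the interiors of
$y$ and $z$, when they are nonempty, into that of $x$. Labels are constant on
the resulting orbits. Apply Proposition~\ref{prop:imanishi}. The set $E$ is
finite, and we call the components of $D\setminus E$ \emph{cells}.

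Declare $x=yz$ inner if $y$ and $z$ have positive durations and the instant of
$x$ at which they meet is not in $E$. This instant then has an infinite orbit,
so it lies in an invariant open set with dense orbits. The translations map
cells onto cells, except for the last cell of $y$ and the first cell of $z$ in
an inner equation. Identify the cells that are mapped onto each other. Let the
pieces be the classes of the cells that lie in the sets with dense orbits.

An inner equation now gives a band equation $g=g'c\,g''$. Here $g$ is the cell
of the meeting instant, $c$ is its orbit, $g'$ is the last cell of $y$, and
$g''$ is the first cell of $z$. Every piece occurs in a band equation, since
its points would otherwise have finite orbits. Group the band equations by the
invariant open set that contains them. The orbits of each group are the images
of the original orbits in that set. So each group is a minimal band system, and
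it has a certificate by Lemma~\ref{lem:minimal}.

Encode each value by a finite word. From left to right, list its labels at its
ends and at the points of $E$, and the pieces that lie between them. Omit the
cells with finite orbits. A value of duration $0$ encodes itself. These words
satisfy all equations that are not inner. They also satisfy~\eqref{eq:inner},
where $w'$ is the last label of $y$, $w''$ is the first label of $z$, and $w_c$
is the label of the orbit $c$. Hence the procedure accepts.\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

For associative lists, the two responses to incompleteness outlined
in~\cite{al} have opposite outcomes. Admitting cyclic models makes semantic
unifiability \NP-complete. Excluding them by the occurs check makes it
undecidable. Between the finite words and the class of all models of the occurs
check lie the real-time traces, whose existential theory is decidable.

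\paragraph{Related work.}
Kurucz, Bereczky and Horp\'acsi~\cite{kbh} mechanised the soundness of
syntactic unification in applicative ML. Schulz~\cite{schulz} studied
existential theories of concatenation for finite and rational trees with lists.
These are fixed structures, whereas Theorems~\ref{th:np} and~\ref{th:undec}
concern all models of a specification.

The closest precedent for Theorem~\ref{th:np} is in arithmetic.
Je\v{r}\'abek~\cite{jerabek} proved that solvability of Diophantine equations
in some model of Robinson's arithmetic is \NP-complete, also with the help of
absorbing infinite elements. Labelled linear orders were studied as models of
the theory of concatenation in~\cite{cpruv}. Representing a long word by its
two ends is standard for locally trivial semigroups~\cite{almeida}.
Theorem~\ref{th:undec} is a short reduction, and its depth comes from the group
of Bludov and Glass.

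Timed words are usually required to have finitely many events in a bounded
interval~\cite{acm}, which excludes Example~\ref{ex:rotation}. Band systems are
a special case of the systems of isometries of Rips's theory~\cite{glp}. The
marks in Lemma~\ref{lem:minimal} follow the ideas of return
words~\cite{durand} and of the factorisations in~\cite{plandowski}. Obtaining a
self-similar system from a loop in an induction process goes back to the theory
of interval exchanges~\cite{veech}. Our contribution is to bound the data at
each junction by five tiles and to express a whole loop, of unknown length, by
word equations.

\paragraph{Future work.}
We have not settled the case in which $F_1$ is extended with a length function
into an arbitrary model of Presburger arithmetic. Theorem~\ref{th:undec} relies
on a non-commutative weight, and Theorem~\ref{th:real} relies on durations
being real. Theorem~\ref{th:real} also does not cover arithmetic constraints on
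durations. Finally, it would be useful to turn Lemma~\ref{lem:complete} into a
generator of small ML proofs of non-unifiability.

\end{document}
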